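\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\newcommand{\sj}{^{(j)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Distributed Inference with Heterogeneous Machines:\\ The Exact Limit on the Number of Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
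\maketitle

\begin{abstract}
Battey, Fan, Liu, Lu and Zhu showed that a coefficient of an $s$-sparse linear model in dimension $d$ can be tested at the full sample rate from $n$ observations split over $k$ machines, provided $ks\log d=o(\sqrt n)$. We replace the factor $k$ in this condition by $1+\sqrt k\,\eta_\beta+k\,\eta_\beta\eta_X$, and we drop the assumption that all machines sample one population. Here $\eta_\beta,\eta_X\in[0,1]$ measure how much the nuisance coefficients and the design covariances differ between machines. The result covers every $k=o(n/(s\log d))$. Our test does not need to know $\eta_\beta$ or $\eta_X$, assumes no sparsity of inverse covariances, and uses logarithmically many rounds of communication. In high dimensions the new condition is also necessary, with no logarithmic gap, even for procedures that pool the data. In particular, for a common design covariance and unrelated nuisance parameters, the exact limit is $k=o(n/(s\log d)^2)$, the square of the original one. In that case we also determine the number of bits that must be exchanged, up to logarithmic factors.
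\end{abstract}

\section{Introduction}

Large datasets are usually stored in pieces. Sometimes one sample has been cut up because no single computer can process it. Often the pieces were collected separately, by different hospitals, laboratories or markets. Divide and conquer (DC) methods analyze each piece where it lies and combine the summaries. Combining reduces variance but leaves bias in place, so there is a limit on the number of pieces. Locating this limit is a basic question of distributed inference.

For a linear model with $d$ covariates and $s$ nonzero coefficients, \citet{Battey} split $n$ independent and identically distributed observations into $k$ subsamples and average the standardized debiased Lasso estimators \citep{ZZ,vdG,JM14} of one coefficient. Their main theorem (Section 3.1.1 of that paper) gives this Wald statistic a normal limit when
\begin{equation}\label{eq:old}
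\gamma:=\frac{ks\log d}{\sqrt n}\longrightarrow0 .
\end{equation}

We improve this theorem in two ways at once: the machines may follow different models, and there may be many more of them. Only the coefficient under test and the noise level are assumed to be common. Each machine has its own sparse nuisance vector, with its own support, and its own design distribution. Two indices $\eta_\beta,\eta_X\in[0,1]$ record how far apart the nuisance vectors and the design covariances are, relative to the estimation error of one machine. The value $0$ means equality and the value $1$ imposes no restriction. Whenever a single machine can estimate consistently, that is, for $k=o(n/(s\log d))$, we construct a Wald statistic with a normal limit and full sample efficiency under the condition
\begin{equation}\label{eq:new}
\Gamma:=\frac{s\log d}{\sqrt n}\Bigl(1+\sqrt k\,\eta_\beta+k\,\eta_\beta\eta_X\Bigr)\longrightarrow0 .
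\end{equation}
Since $\Gamma\le3\gamma$, condition \eqref{eq:old} always implies \eqref{eq:new}. We also prove that \eqref{eq:new} is necessary when $d$ is polynomially larger than $ks^2$, however much the machines communicate. The extreme cases are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Nuisance vectors & Design covariances & Exact condition\\
\midrule
equal & arbitrary & $s\log d=o(\sqrt n)$\\
arbitrary & equal & $k=o\bigl(n/(s\log d)^2\bigr)$\\
arbitrary & arbitrary & $k=o\bigl(\sqrt n/(s\log d)\bigr)$\\
\bottomrule
\end{tabular}
\end{center}

Thus \eqref{eq:old} is the correct limit when neither kind of nuisance is shared. In the second row the model may contain far more than $\sqrt n$ nonzero nuisance coefficients, each visible to only one machine, and inference at rate $n^{-1/2}$ remains possible.

The statistic of \citet{Battey} needs one round of scalar messages. Ours needs $O(\log d)$ rounds in which some machines send vectors. Longer messages cannot be avoided. In the second row of the table, once $\gamma$ exceeds a power of $\log d$, we show that $d\gamma^2$ bits in total are necessary and sufficient up to logarithmic factors, among all interactive protocols.

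Several lines of work are close to ours. \citet{Lee} studied averaged debiased estimators independently of \citet{Battey}. Iterative methods relax the restriction on $k$ \citep{WKSZ,JLY}, and \citet{YCC} and \citet{Tu} derive inference from such methods through a sparse estimate of the inverse Hessian. These results concern identically distributed machines. When the coefficients are equal, \eqref{eq:new} is the usual condition for the pooled debiased Lasso, and its necessity is due to \citet{CG} and \citet{JM18}. The two terms of $\Gamma$ that involve $k$ are, to our knowledge, new. Machine specific parameters of low dimension are treated by \citet{ZCL}, \citet{DNC} and \citet{GC}. In high dimensions, \citet{CLX} and \citet{LXCC} study estimation and multiple testing for sites with similar supports. Viewing our model as one regression with about $ks$ nonzero coefficients, the usual sparsity requirement for debiasing leads back to \eqref{eq:old}. It is known that this requirement can be relaxed when the relevant row of the inverse covariance is known or very sparse \citep{JM18,BFZ}. Here that row is unknown and may be dense. Finally, the communication lower bounds of \citet{BGMNW} for sparse regression concern estimation of the whole vector, whereas ours concerns a test of one coefficient.

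Section \ref{sec:background} sets up the model. Section \ref{sec:test} constructs the test and states the main theorem, and Section \ref{sec:limits} gives the two lower bounds. Section \ref{sec:discussion} discusses what is left open. The proofs are in Section \ref{sec:proofs}, with two auxiliary lemmas in the appendix.

\section{Background and Notation}\label{sec:background}

\subsection{Generic Notation}

For a vector $z$, we write $\|z\|_q$ for the usual norms, $\|z\|_0$ for the size of its support, and $\|z\|_{(s)}$ for the Euclidean norm of its $s$ entries of largest magnitude. The indicator vector of a set $D$ is $\one_D$. The operator norm of a matrix is $\|\cdot\|_{\rm op}$. We put $\|\xi\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\EE|\xi|^q)^{1/q}$, and for a random vector we take the supremum over its projections on unit vectors. The coordinate under test is $v$, and $P=I-e_ve_v^T$ sets that coordinate to zero. Positive constants $c,C$ may change from line to line. They depend only on the constant $\kappa$ below and on quantities declared fixed.

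\subsection{A Linear Model with Machine Specific Nuisance}

Each of $k$ machines holds $m=n/k$ observations, and all $n$ observations are independent. Those on machine $j$ are copies of a pair $(X,Y)$ with
\[
Y=X^T\beta\sj+\varepsilon,\qquad \Sigma\sj=\EE XX^T,\qquad \beta\sj_v=\beta_v^* .
\]
We test $H_0:\beta_v^*=\beta_v^H$. Fix a constant $\kappa\ge2$.

\begin{condition}\label{con:design}
On every machine, $\|X\|_{\psi_2}\le\kappa$ and the eigenvalues of $\Sigma\sj$ lie in $[1/\kappa,\kappa]$.
\end{condition}

\begin{condition}\label{con:noise}
On every machine, $\varepsilon$ is independent of $X$, with mean zero, $\|\varepsilon\|_{\psi_2}\le\kappa$ and the same unknown variance $\sigma^2\ge1/\kappa$. Moreover $\|\beta\sj\|_0\le s$ and $\|\beta\sj\|_2\le d$.
\end{condition}

The last bound serves only to count bits and iterations. Throughout, limits are taken as $n\to\infty$ with
\begin{equation}\label{eq:regime}
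d\ge n,\qquad s\ge2,\qquad \varrho:=\sqrt{s\log d/m}\longrightarrow0 .
\end{equation}
The quantity $\varrho$ is the Euclidean error rate of the Lasso on one machine. Define
\[
h_\beta=\max_{j,l}\|\beta\sj-\beta^{(l)}\|_2,\qquad h_X=\max_{j,l}\|\Sigma\sj-\Sigma^{(l)}\|_{\rm op}.
\]
For $\eta_\beta,\eta_X\in[0,1]$, which may depend on $n$, let $\cP(\eta_\beta,\eta_X)$ be the set of laws that satisfy Conditions \ref{con:design} and \ref{con:noise} together with
\[
\min(h_\beta/\varrho,1)\le\eta_\beta,\qquad \min(h_X/\varrho,1)\le\eta_X .
\]
Identically distributed machines belong to $\cP(0,0)$.

A \emph{protocol} lets the machines write bits on a common board. The board determines who writes next. Each bit is a function of the writer's data, the board, and a random seed independent of the data. The output is a function of the board and the seed, and the \emph{cost} is the largest possible number of bits written. In our protocol, to \emph{post} a real number means to write the nearest multiple of $d^{-10}$ in $[-d^{10},d^{10}]$, which takes $O(\log d)$ bits.

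\section{Divide and Conquer Hypothesis Tests}\label{sec:test}

We use a decorrelated score \citep{ZZ,NL} with sample splitting, as in \citet{DML}. Suppose that machine $j$ has a direction $u_j$ whose $v$th entry is $1$, and a pilot estimator $x_j$ of $\beta\sj$. On fresh data, the averaged score has bias
\begin{equation}\label{eq:bias}
\frac1k\sum_{j=1}^kb_j^T\delta_j,\qquad\text{where } b_j=P\Sigma\sj u_j,\quad \delta_j=\beta\sj-x_j .
\end{equation}
Local computation makes both $\|b_j\|_{(s)}$ and $\|\delta_j\|_2$ of order $\varrho$. The bias is then of order $\varrho^2=\gamma/\sqrt n$, which explains \eqref{eq:old}. We let the machines cooperate on each factor as far as their similarity allows.

Choose $\omega\in(0,1/5]$, and set $m_0=\lceil\omega m\rceil$ and $\varrho_0=\sqrt{s\log d/m_0}$. We always assume $\varrho_0\to0$. Every machine divides its sample into a first part and a second part of size $m_0$ each, and a third part containing the rest. The tuning constants $C_1,C_2$ below are sufficiently large numbers depending only on $\kappa$.

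\subsection{Decorrelating Directions}\label{sec:dir}

The program of \citet{JM14} controls $P\widehat\Sigma u$ for the sample covariance on which it is solved. Solving it on pooled data is not enough here, because \eqref{eq:bias} pairs each machine with a different vector $\delta_j$. We need control of population covariances, although $(\Sigma\sj)^{-1}e_v$ may be impossible to estimate consistently.

The following routine takes $U$ disjoint groups of $G$ machines each and returns one direction per group. Let $N=Gm_0$, and let $\Sigma_a$ be the average of $\Sigma\sj$ over group $a$. Give the space of arrays $z=(z_1,\dots,z_U)$, $z_a\in\RR^d$, the inner product $\langle z,z'\rangle=U^{-1}\sum_az_a^Tz_a'$ and the associated norm $\|\cdot\|$. Let $P$ act on each $z_a$. Define the symmetric convex set
\[
\cC=\Bigl\{z=Pz:\ \frac1U\sum_a\|z_a\|_\infty\le1,\ \ \Bigl\|\frac1U\sum_az_a\Bigr\|_\infty\le\frac1{\sqrt U}\Bigr\},
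\]
and let $\cS_\tau(z)$ be $z$ minus its projection on $\tau\cC$. For $U=1$ this is soft thresholding, and in general it is computed by a convex quadratic program.

Put $\rho=1-\kappa^{-2}$, and let $R$ be the least integer with $\rho^R\le1/n$. Every participating machine takes disjoint batches of sizes $\lceil m_0/(4t^2)\rceil$, $t=1,\dots,R$, from its first part. They fit for large $n$, because $R=o(m_0)$. Let $\widehat\Sigma_{a,t}$ be the average of $XX^T$ over the $t$th batches of group $a$, and let $(\widehat B_tz)_a=z_a-\widehat\Sigma_{a,t}z_a/\kappa$. Set
\[
\tau_t=C_1t^2\rho^{t-1}\sqrt{\log d/N},\qquad \nu=3\sum_{t=1}^R\tau_t .
\]
Starting from $u^0=y^0=0$ and $u^1=(e_v,\dots,e_v)$, compute for $t=1,\dots,R$
\begin{equation}\label{eq:iter}
y^t=y^{t-1}+\cS_{\tau_t}\bigl(P\widehat B_t(u^t-u^{t-1})\bigr),\qquad u^{t+1}=u^1+\cS_\nu(y^t),
\end{equation}
and return $u=u^{R+1}$. At each step, every participating machine posts one matrix--vector product. A machine running the routine alone posts nothing.

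The recursion combines iterative soft thresholding \citep{DDD} with the recursive gradient estimate of \citet{SARAH}. Thresholding each increment as well makes it contract without any sparsity assumption.

\begin{lemma}\label{lem:dir}
Under Condition \ref{con:design}, for large $n$ and with probability at least $1-d^{-2}$, the output satisfies $\|u\|\le\kappa^2$, and the vectors $b_a=P\Sigma_au_a$ satisfy
\[
\frac1U\sum_a\|b_a\|_\infty\le C\sqrt{\frac{\log d}{N}},\qquad
\Bigl\|\frac1U\sum_ab_a\Bigr\|_\infty\le C\sqrt{\frac{\log d}{UN}},\qquad
\sum_au_a^Tb_a\le0 .
\]
\end{lemma}

The first two inequalities control the bias of the test, and the third controls its variance.

\subsection{Pilot Estimators}\label{sec:pilot}

For the pilots we use iterative hard thresholding \citep{BD,JTK}. Let $H$ keep the $\bar s=\lceil(1+16\kappa^4)s\rceil$ entries of largest magnitude and set the others to zero. A group of $G$ machines starts from $x=0$ and repeats, $\lceil8\kappa^2\log d\rceil$ times, the update
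\[
x\leftarrow H\Bigl(x+\frac1{\kappa Gm_0}\sum_iX_i(Y_i-X_i^Tx)\Bigr),
\]
where the sum runs over the second parts of the group. If $G>1$, each machine posts its average gradient at each step.

\begin{lemma}\label{lem:pilot}
Let $l$ be a machine in the group, and let $h$ be the largest value of $\|\beta\sj-\beta^{(l)}\|_2$ within the group. Under Conditions \ref{con:design} and \ref{con:noise}, for large $n$ and with probability at least $1-d^{-2}$, the output satisfies $\|x-\beta^{(l)}\|_2\le C(h+\varrho_0/\sqrt G)$.
\end{lemma}

\subsection{The Wald Statistic}

Choose a number $K\in\{1,\dots,k\}$ of machines that will send vectors. The protocol has four steps.

\begin{enumerate}
\item Machines $1,\dots,K$ run the routine of Section \ref{sec:dir} as one group, which gives a \emph{common direction} $u^{\rm c}$. They run it again as $K$ groups of one machine, and each other machine runs it alone. This gives an \emph{individual direction} for every machine.

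\item Machines $1,\dots,K$ run the routine of Section \ref{sec:pilot} together, which gives a \emph{common pilot} $x^{\rm c}$. Every machine also runs it alone and obtains an \emph{individual pilot} $x_j^{\rm ind}$.

\item Let $\widetilde\Sigma\sj$ be the average of $XX^T$ over the second part of machine $j$. That machine votes for $u^{\rm c}$ if
\[
\|P\widetilde\Sigma\sj u^{\rm c}\|_{(s)}\le C_2\varrho_0\quad\text{and}\quad (u^{\rm c})^TP\widetilde\Sigma\sj u^{\rm c}\le C_2\varrho_0 ,
\]
and it votes for $x^{\rm c}$ if $\|x^{\rm c}-x_j^{\rm ind}\|_2\le C_2\varrho_0$. If all machines vote for $u^{\rm c}$, then $u_j=u^{\rm c}$ for all $j$. Otherwise every $u_j$ is the individual direction. The pilots $x_j$ are chosen by the same rule.

\item For an observation $i$ in the third part of machine $j$, let $\psi_i=u_j^TX_i$. The machine posts the averages over its third part of
\[
\psi_i(Y_i-X_i^TPx_j),\qquad \psi_iX_{iv},\qquad \psi_i^2,\qquad (Y_i-X_i^Tx_j)^2 .
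\]
Call the averages of these numbers over the machines $\widehat F,\widehat D,\widehat Q$ and $\widehat\sigma^2$.
\end{enumerate}

With $n_1=k(m-2m_0)$, the estimator, its variance estimate and the Wald statistic are
\[
\widehat\beta_v=\frac{\widehat F}{\widehat D},\qquad
\widehat V=\frac n{n_1}\,\frac{\widehat\sigma^2\widehat Q}{\widehat D^2},\qquad
\overline S_n=\frac{\sqrt n(\widehat\beta_v-\beta_v^H)}{\widehat V^{1/2}} .
\]
Let $\Gamma_k=\Gamma$ be as in \eqref{eq:new}, and let $\Gamma_K=\gamma(\eta_\beta+K^{-1/2})(\eta_X+K^{-1/2})$ for $K<k$. Write
\[
I_v=\frac1k\sum_{j=1}^k\frac1{[(\Sigma\sj)^{-1}]_{vv}} .
\]

\begin{theorem}\label{thm:main}
Suppose that $(\Gamma_K+\varrho^2)/\omega\to0$. Then, uniformly over $\cP(\eta_\beta,\eta_X)$,
\begin{equation}\label{eq:clt}
\sup_{t\in\RR}\Bigl|\PP\Bigl(\frac{\sqrt n(\widehat\beta_v-\beta_v^*)}{\widehat V^{1/2}}\le t\Bigr)-\Phi(t)\Bigr|\longrightarrow0,
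\end{equation}
and
\[
\widehat V\le\frac{\sigma^2}{(1-2\omega)I_v}+o_\PP(1).
\]
In particular $\overline S_n$ is asymptotically standard normal under $H_0$. The protocol has $O(\log d)$ rounds and cost $O(Kd\log^2d)$.
\end{theorem}

With $K=k$ and any fixed $\omega$, the test is valid under \eqref{eq:new} and makes no use of $\eta_\beta$ or $\eta_X$. If $\omega$ tends to zero slowly enough, the variance is asymptotically at most $\sigma^2/I_v$. For equal covariances this is $\sigma^2[\Sigma^{-1}]_{vv}$, the usual benchmark for the full sample debiased Lasso. When the covariances are equal, a smaller $K$ suffices.

\begin{corollary}\label{cor:cost}
Suppose that $\eta_X=0$ and $\Gamma\to0$, and take $K=\min\{k,\lceil(\gamma+\gamma^2\eta_\beta^2)\log d\rceil\}$. If $\omega$ is fixed or tends to zero slowly enough, the conclusions of Theorem \ref{thm:main} hold with cost $O\bigl(d(1+\gamma+\gamma^2\eta_\beta^2)\log^3d\bigr)$.
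\end{corollary}

\begin{remark}
Condition \ref{con:design} is the design assumption of \citet{Battey}, imposed machine by machine. They assume four moments of the errors together with an exponential tail bound for the Lasso. We assume sub-Gaussian errors instead, which is the standard sufficient condition for that bound. Our protocol takes $\kappa$ and the upper bound $s$ as inputs.
\end{remark}

\section{Limits of Distributed Inference}\label{sec:limits}

Take $\beta_v^H=0$. We call a sequence of tests $\varphi$ \emph{powerless at distance $\Delta$} over a class of laws if, within that class,
\[
\inf\{\EE\varphi:\beta_v^*\le-\Delta\}\le\sup\{\EE\varphi:\beta_v^*=0\}+o(1).
\]

\subsection{The Number of Machines}

The first bound applies to procedures that see all the data.

\begin{theorem}\label{thm:lower}
Suppose that $ks^2\le d^{1-\alpha}$ for a fixed $\alpha>0$. There is a constant $c>0$ such that every sequence of tests is powerless at distance $c\,\Gamma/\sqrt n$ over $\cP(\eta_\beta,\eta_X)$.
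\end{theorem}

For $k=1$ this is the bound of \citet{CG}, under their restriction on $s$. The proof builds on the Gaussian mixtures used there and in \citet{RSZZ}. The term $\sqrt k\,\eta_\beta$ needs a prior with two scales. A perturbation of the common design is too weak to be seen in the pooled data, and each machine has a larger nuisance signal on a small part of the support of that perturbation.

\begin{corollary}\label{cor:iff}
Suppose that $ks^2\le d^{1-\alpha}$ for a fixed $\alpha>0$. Statistics $\widehat\beta_v$ and $\widehat V$ that satisfy \eqref{eq:clt} and $\widehat V\le C+o_\PP(1)$, uniformly over $\cP(\eta_\beta,\eta_X)$ for some constant $C$, exist if and only if $\Gamma\to0$.
\end{corollary}

\subsection{The Amount of Communication}

\begin{theorem}\label{thm:bits}
Suppose that $n\log^3d=o(d)$, $\gamma\eta_\beta/\log^2d\to\infty$ and $\gamma\eta_\beta\le\sqrt k$. Fix $A>0$. Every sequence of tests computed by protocols of cost
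\[
T=o\bigl(d\gamma^2\eta_\beta^2/\log^5d\bigr)
\]
is powerless at distance $A/\sqrt n$ over $\cP(\eta_\beta,0)$.
\end{theorem}

The assumption $\gamma\eta_\beta\le\sqrt k$ holds eventually whenever $\Gamma\to0$. The theorem matches Corollary \ref{cor:cost} up to logarithmic factors if $\gamma\eta_\beta^2\ge1$. For unrelated nuisance vectors, the optimal cost is therefore $d\gamma^2$ up to such factors. Per machine this is about $ds^2/m$, and it reaches order $d$ at the point where inference at rate $n^{-1/2}$ becomes impossible.

\section{Discussion}\label{sec:discussion}

The admissible number of subsamples is governed by what the subsamples have in common. Differences between designs alone cost nothing. Differences between nuisance vectors alone multiply the sparsity requirement by $\sqrt k$. Only the two together produce the factor $k$ of \eqref{eq:old}. A single test attains all three limits and every intermediate one.

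Three questions remain. First, we treat only the linear model. In the generalized linear models also studied by \citet{Battey}, the information matrix depends on the nuisance vector, so the two indices are no longer separate. Second, we have not determined the optimal cost when $\eta_X>0$ or $\gamma\eta_\beta^2<1$, nor the least number of rounds. Third, our indices are maxima over machines, and it would be useful to accommodate a few outlying machines at a smaller price.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:test}}

We use Bernstein's inequality in the following form \citep[Proposition 5.16]{Ver}. If $\xi_i$ are independent centered variables with sub-exponential norms at most $a_i$, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
\Bigl|\sum_i\xi_i\Bigr|\le C\bigl(\|a\|_2\sqrt x+\|a\|_\infty x\bigr).
\end{equation}
The centered product of two sub-Gaussian variables has sub-exponential norm at most a constant times the product of their $\psi_2$ norms.

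With probability at least $1-d^{-3}$, all covariates and errors are at most $C\sqrt{\log d}$ in magnitude. The inductions below show that all iterates have Euclidean norm at most $Cd$. Hence no posted number falls out of range, and each rounding error is at most $d^{-10}$.

\begin{proof}[Proof of Lemma \ref{lem:dir}]
Let $(Bz)_a=z_a-\Sigma_az_a/\kappa$, so that $\|Bz\|\le\rho\|z\|$. Put $w^t=u^t-u^{t-1}$, and let $\zeta^t$ be the computed value of $P\widehat B_tw^t$ minus $PBw^t$. We show by induction that $\|w^t\|\le\rho^{t-1}$ and $\zeta^t\in\tau_t\cC$. Clearly $\|w^1\|=1$.

Suppose that $\|w^t\|\le\rho^{t-1}$. The $t$th batches are independent of $w^t$ and contain $N_t\ge N/(4t^2)$ observations per group. Since $N\ge\log d$, we have $\sqrt{\log d/N_t}+\log d/N_t\le6t^2\sqrt{\log d/N}$. Apply \eqref{eq:bern} to each coordinate, with $x$ a large multiple of $\log d$. With conditional probability at least $1-d^{-4}$, and before rounding,
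\[
\|\zeta_a^t\|_\infty\le Ct^2\|w_a^t\|_2\sqrt{\frac{\log d}N}\ \text{ for all }a,\qquad
\Bigl\|\frac1U\sum_a\zeta_a^t\Bigr\|_\infty\le Ct^2\|w^t\|\sqrt{\frac{\log d}{UN}} .
\]
The second bound uses $\max_a\|w_a^t\|_2\le\sqrt U\|w^t\|$. Also $U^{-1}\sum_a\|w_a^t\|_2\le\|w^t\|$, and rounding is negligible because $\tau_t/\sqrt U\ge n^{-3/2}$. Hence $\zeta^t\in\tau_t\cC$ if $C_1$ is large.

The map $\cS_\nu$ is nonexpansive, and $\|\cS_\tau(z)\|$ is the distance from $z$ to $\tau\cC$. Therefore
\[
\|w^{t+1}\|\le\|y^t-y^{t-1}\|=\operatorname{dist}(PBw^t+\zeta^t,\tau_t\cC)\le\|PBw^t\|\le\rho^t .
\]
This completes the induction and gives $\|u\|\le1/(1-\rho)=\kappa^2$.

Next, $y^t-y^{t-1}-PBw^t$ equals $\zeta^t$ minus a point of $\tau_t\cC$, so it lies in $2\tau_t\cC$. Moreover $\|PBw^{R+1}\|\le1/n$, which implies $PBw^{R+1}\in(\sqrt U/n)\cC\subset\tau_1\cC$. Summing over $t$, we obtain
\[
e:=y^R-PBu\in\nu\cC .
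\]
By \eqref{eq:iter}, $\pi:=y^R-Pu$ is the projection of $y^R$ on $\nu\cC$. Since $PBu=Pu-b/\kappa$, we have $b=\kappa(e-\pi)\in2\kappa\nu\cC$. As $\nu\le C\sqrt{\log d/N}$, the first two inequalities follow. The characterization of a projection on a convex set gives the third:
\[
\langle u,b\rangle=\langle Pu,b\rangle=\kappa\langle y^R-\pi,e-\pi\rangle\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Write $\beta=\beta^{(l)}$. Let $\widehat\Sigma$ and $g$ be the averages of $XX^T$ and $X(Y-X^T\beta)$ over the $Gm_0$ observations used. Then $\|\EE g\|_2\le\kappa h$, and \eqref{eq:bern} gives $\|g-\EE g\|_\infty\le C(1+h)\sqrt{\log d/(Gm_0)}$ with probability at least $1-d^{-4}$. Apply \eqref{eq:bern} also to $w^T(\widehat\Sigma-\EE\widehat\Sigma)w$, where $w$ ranges over $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $3\bar s$. There are at most $(9d)^{3\bar s}$ such points. With probability at least $1-d^{-3}$ we obtain, for all sets $A$ with $|A|\le3\bar s$,
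\[
\|(I-\widehat\Sigma/\kappa)_{AA}\|_{\rm op}\le\rho+C\varrho_0\le1-\frac1{2\kappa^2},\qquad
\|g_A\|_2\le C(h+\varrho_0/\sqrt G).
\]
The second bound also absorbs the rounding errors.

One step maps $x$ to $x^+=H(z)$, where $z-\beta=(I-\widehat\Sigma/\kappa)(x-\beta)+g/\kappa$. Let $S=\supp\beta$, let $\widehat S$ be the set of $\bar s$ retained indices, and let $A=S\cup\widehat S$. Every entry of $z$ in $S\setminus\widehat S$ is at most as large in magnitude as each of the at least $\bar s-s$ entries in $\widehat S\setminus S$. Hence
\[
\|x^+-z_A\|_2^2\le\frac s{\bar s-s}\|z_{\widehat S\setminus S}\|_2^2\le\frac1{16\kappa^4}\|(z-\beta)_A\|_2^2 .
\]
Using the operator norm bound on $A\cup\supp x$, we get
\[
\|x^+-\beta\|_2\le\Bigl(1+\frac1{4\kappa^2}\Bigr)\|(z-\beta)_A\|_2\le\Bigl(1-\frac1{4\kappa^2}\Bigr)\|x-\beta\|_2+C(h+\varrho_0/\sqrt G).
\]
The initial error is at most $d$. After the prescribed number of steps it contributes at most $1/d\le\varrho_0/\sqrt G$.
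\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only $K$ machines post vectors, and each posts $O(\log d)$ of them. The votes and the last step add $O(k\log d)$ bits, and $k\le d$. This proves the claims on cost and rounds.

The two routines are run $O(k)$ times. With probability $1-O(1/d)$, the conclusions of Lemmas \ref{lem:dir} and \ref{lem:pilot} hold for all runs. The second parts are independent of $u^{\rm c}$. So by \eqref{eq:bern} we may also assume that, for every $j$, replacing $\widetilde\Sigma\sj$ by $\Sigma\sj$ changes the two statistics in the vote on $u^{\rm c}$ by at most $C\varrho_0$. We condition on first and second parts for which all this holds. All bounds below are uniform over $\cP(\eta_\beta,\eta_X)$. Since $\varrho_0\ge\varrho$,
\[
\min(h_X,\varrho_0)\le\eta_X\varrho_0,\qquad\min(h_\beta,\varrho_0)\le\eta_\beta\varrho_0 .
\]
Let $b_j$ and $\delta_j$ be as in \eqref{eq:bias}, and let $\bar b=k^{-1}\sum_jb_j$.

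\emph{The directions.} We claim that $k^{-1}\sum_j\|u_j\|_2^2\le C$ and
\begin{equation}\label{eq:b}
\frac1k\sum_j\|b_j\|_{(s)}\le C\varrho_0\Bigl(\eta_X+\frac1{\sqrt K}\Bigr),\qquad
\frac1k\sum_ju_j^Tb_j\le C\varrho_0,\qquad
\|\bar b\|_{(s)}\le\frac{C\varrho_0}{\sqrt k}\ \text{ if }K=k .
\end{equation}
Let $\bar\Sigma=K^{-1}\sum_{j\le K}\Sigma\sj$. Lemma \ref{lem:dir} gives $\|u^{\rm c}\|_2\le\kappa^2$, $\|P\bar\Sigma u^{\rm c}\|_{(s)}\le C\varrho_0/\sqrt K$ and $(u^{\rm c})^TP\bar\Sigma u^{\rm c}\le0$. Thus for every $j$,
\[
\|P\Sigma\sj u^{\rm c}\|_{(s)}\le C(h_X+\varrho_0/\sqrt K),\qquad (u^{\rm c})^TP\Sigma\sj u^{\rm c}\le Ch_X .
\]
For large $C_2$, the vote on $u^{\rm c}$ is therefore unanimous whenever $h_X\le\varrho_0$.

If the vote is unanimous, both left hand sides are also at most $C\varrho_0$, and $\bar b=P\bar\Sigma u^{\rm c}$ when $K=k$. So \eqref{eq:b} holds. If the vote is not unanimous, then $h_X>\varrho_0$ and $\eta_X=1$. In that case \eqref{eq:b} follows from Lemma \ref{lem:dir} for the individual directions.

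\emph{The pilots.} Each $\delta_j$ has at most $\bar s+s$ nonzero entries. We claim that
\begin{equation}\label{eq:delta}
\|\delta_1\|_2\le C\varrho_0(\eta_\beta+K^{-1/2}),\qquad\max_j\|\delta_j-\delta_1\|_2\le C\varrho_0\eta_\beta .
\end{equation}
Lemma \ref{lem:pilot} gives $\|x_j^{\rm ind}-\beta\sj\|_2\le C\varrho_0$ and $\|x^{\rm c}-\beta^{(1)}\|_2\le C(h_\beta+\varrho_0/\sqrt K)$. Hence the vote on $x^{\rm c}$ is unanimous whenever $h_\beta\le\varrho_0$.

If it is unanimous, all $\beta\sj$ lie within $C\varrho_0$ of $x^{\rm c}$, so $h_\beta\le C\min(h_\beta,\varrho_0)\le C\varrho_0\eta_\beta$. Since $\delta_j-\delta_1=\beta\sj-\beta^{(1)}$, this proves \eqref{eq:delta}. Otherwise $\eta_\beta=1$ and $\|\delta_j\|_2\le C\varrho_0$ for all $j$, so \eqref{eq:delta} holds again.

\emph{The bias.} If $\delta$ has $O(s)$ nonzero entries, then $|z^T\delta|\le C\|z\|_{(s)}\|\delta\|_2$. Writing $\delta_j=\delta_1+(\delta_j-\delta_1)$, we obtain
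\begin{equation}\label{eq:biasbound}
\Bigl|\frac1k\sum_jb_j^T\delta_j\Bigr|\le C\|\bar b\|_{(s)}\|\delta_1\|_2+\frac Ck\sum_j\|b_j\|_{(s)}\max_l\|\delta_l-\delta_1\|_2\le\frac{C\,\Gamma_K}{\omega\sqrt n}.
\end{equation}
Here we used \eqref{eq:b}, \eqref{eq:delta} and $\varrho_0^2\le\gamma/(\omega\sqrt n)$. For $K=k$, the norm $\|\bar b\|_{(s)}$ is bounded by the last part of \eqref{eq:b}, and $\Gamma=\gamma(k^{-1}+\eta_\beta k^{-1/2}+\eta_\beta\eta_X)$. For $K<k$ it is bounded by the first part.

\emph{The limit law.} Sums over $i$ now run over the third parts, and $j(i)$ is the machine holding observation $i$. Up to a rounding error $O(d^{-9})$,
\[
\widehat F-\beta_v^*\widehat D=\frac1{n_1}\sum_i\psi_i\varepsilon_i+\frac1{n_1}\sum_i\psi_iX_i^TP\delta_{j(i)} .
\]
The second average has conditional mean \eqref{eq:bias} and conditional variance at most $C\varrho_0^2/n$. By \eqref{eq:biasbound} it is $o_\PP(n^{-1/2})$. Put
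\[
Q=\frac1k\sum_ju_j^T\Sigma\sj u_j,\qquad D=\frac1k\sum_j(\Sigma\sj u_j)_v=Q-\frac1k\sum_ju_j^Tb_j .
\]
Since the $v$th entry of $u_j$ is $1$, the Cauchy--Schwarz inequality gives $1/\kappa\le I_v\le Q\le C$. By \eqref{eq:b}, $D\ge Q-C\varrho_0$.

The variables $\psi_i\varepsilon_i$ are conditionally independent and centered, with total variance $n_1\sigma^2Q$. The sum of their third absolute moments is at most $Cm\sum_j\|u_j\|_2^3\le Cmk^{3/2}$. By the Berry--Esseen theorem, the distribution function of their standardized sum is within $C/\sqrt m$ of $\Phi$.

Before rounding, $\widehat Q$ has mean $Q$ and variance at most $Cm\sum_j\|u_j\|_2^4/n^2\le C/m$. Likewise $\widehat D$ has mean $D$, $\widehat\sigma^2$ has mean $\sigma^2+O(\varrho_0^2)$, and both have variance $O(1/n)$. In particular $\widehat D>0$ with probability tending to one, and then
\[
\frac{\sqrt n(\widehat\beta_v-\beta_v^*)}{\widehat V^{1/2}}=\frac{\sqrt{n_1}(\widehat F-\beta_v^*\widehat D)}{\widehat\sigma\,\widehat Q^{1/2}} .
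\]
Slutsky's lemma gives \eqref{eq:clt}. The variance bound follows from $Q/D^2\le1/I_v+o(1)$ and $n/n_1=1/(1-2\omega)+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
If $K=k$, then $\Gamma_K=\Gamma$. Otherwise $\Gamma_K=\gamma\eta_\beta/\sqrt K+\gamma/K\le2/\sqrt{\log d}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Proofs for Section \ref{sec:limits}}

Take $v=1$, write $X=(Z,W)$ with $W\in\RR^{d-1}$, and put $s'=s-1$. Both theorems use the following Gaussian family. Let $g,\theta\in\RR^{d-1}$ have Euclidean norm at most $1/4$. Generate two independent centered Gaussian pairs:
\begin{itemize}
\item $(Z,W')$, where $Z\sim N(0,1)$ and, given $Z$, $W'\sim N(\sqrt2\,gZ,I)$;
\item $(Y,W'')$, where $Y\sim N(0,1)$, $W''\sim N(0,I)$ and $\Cov(W'',Y)=\sqrt2\,\theta$.
\end{itemize}
Set $W=(W'+W'')/\sqrt2$. Then $W-gZ$ is standard normal with covariance $\theta$ with $Y$, and the pair $(W-gZ,Y)$ is independent of $Z$. Therefore
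\[
Y=-(g^T\theta)Z+\theta^TW+\varepsilon,\qquad\varepsilon\sim N(0,1-\|\theta\|_2^2)\ \text{ independent of }X .
\]
The covariance $\Sigma$ of $X$ depends only on $g$, and $\|\Sigma-I\|_{\rm op}\le\|g\|_2+\|g\|_2^2\le\frac54\|g\|_2$.

Machine $j$ will have $g_j=b\one_{D_j}$ and $\theta_j=a\one_{S_j}$, with scalars $a,b\ge0$, $S_j\subset D_j$ and $|S_j|=s'$. Conditions \ref{con:design} and \ref{con:noise} then hold, and
\begin{equation}\label{eq:family}
\beta_v^*=-abs',\qquad h_\beta\le a\sqrt{2s},\qquad h_X\le\tfrac52\max_j\|g_j\|_2 .
\end{equation}
Moreover $h_\beta=0$ if the sets $S_j$ coincide, and $h_X=0$ if the sets $D_j$ coincide. We let each machine observe $W'$ and $W''$ separately, which can only help it.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\PP_0$ be the law with $g_j=\theta_j=0$ for all $j$. For each term of $\Gamma$ we construct a prior whose mixture has $\chi^2$-divergence $o(1)$ from $\PP_0$. By Lemma \ref{lem:gauss},
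\begin{equation}\label{eq:chi}
1+\chi^2\le\EE\exp\Bigl\{4m\sum_{j=1}^k\bigl(b^2|D_j\cap D_j'|+a^2|S_j\cap S_j'|\bigr)\Bigr\},
\end{equation}
where the primed sets are an independent draw from the prior. Fix $c_0\in(0,1/4]$ with $12c_0^2\le\alpha/2$. Put $M=d^{4c_0^2}$, so that $ks^2M^3/d\to0$.

For an integer $1\le L\le2\sqrt{kM}$, form $s'$ disjoint blocks of coordinates, each consisting of $L$ cells of size $\lfloor(d-1)/(s'L)\rfloor$. A \emph{transversal} contains one independent uniform coordinate from each cell. The overlap of two independent transversals is binomial, so for $y\ge1$ and large $d$,
\begin{equation}\label{eq:overlap}
\EE\,y^{|D\cap D'|}\le\exp(4s^2L^2y/d).
\end{equation}

\emph{First term.} Take $L=1$ and $a=b=c_0\sqrt{\log d/n}$. Let $D_j=S_j=D$ for a single transversal $D$. Then $h_\beta=h_X=0$, and the right hand side of \eqref{eq:chi} is $\EE M^{2|D\cap D'|}\le\exp(4s^2M^2/d)\to1$.

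\emph{Second term.} Take
\[
L=\min\{k,\lceil\sqrt{kM}\rceil\},\qquad a=c_0\eta_\beta\sqrt{\log d/m},\qquad b=c_0\sqrt{\log d/n}.
\]
Let $D_j=D$ for a single transversal $D$. Then $\|g_j\|_2^2\le b^2sk=c_0^2\varrho^2$, $h_X=0$ and $h_\beta\le\eta_\beta\varrho$. Machine $j$ selects one cell in each block, and $S_j$ consists of the points of $D$ in the selected cells.

If $L=k$, machine $j$ selects the $j$th cell of each block. Then $\sum_j|S_j\cap S_j'|=|D\cap D'|$. If $L<k$, all selections are independent and uniform. Condition on $D$ and $D'$, and consider a block where they agree in $J$ cells. The sets $S_j$ and $S_j'$ meet in this block with probability $J/L^2$, independently over machines and blocks. Since $(1+JM/L^2)^k\le e^J$,
\[
\EE\bigl[M^{\sum_j|S_j\cap S_j'|}\bigm|D,D'\bigr]\le e^{|D\cap D'|}.
\]
In either case, \eqref{eq:chi} and \eqref{eq:overlap} give
\[
1+\chi^2\le\EE(eM^2)^{|D\cap D'|}\le\exp(16e\,ks^2M^3/d)\longrightarrow1 .
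\]

\emph{Third term.} Take $L=1$, $a=c_0\eta_\beta\sqrt{\log d/m}$ and $b=c_0\eta_X\sqrt{\log d/m}$. Let the sets $D_j=S_j$ be independent transversals. By \eqref{eq:family}, $h_\beta\le\eta_\beta\varrho$ and $h_X\le\eta_X\varrho$. The right hand side of \eqref{eq:chi} is at most $(\EE M^{2|D\cap D'|})^k\le\exp(4ks^2M^2/d)\to1$.

All three priors are supported on $\cP(\eta_\beta,\eta_X)$. Their values of $-\beta_v^*$ are $c_0^2s'\log d/n$ multiplied by $1$, $\sqrt k\,\eta_\beta$ and $k\eta_\beta\eta_X$, respectively. The largest is at least $c_0^2\Gamma/(6\sqrt n)$. The corresponding mixture has total variation distance $o(1)$ from $\PP_0$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency is Theorem \ref{thm:main} with $K=k$ and $\omega=1/5$. Conversely, suppose that such statistics exist and that $\Gamma$ stays bounded away from zero along a subsequence. Consider the test that rejects when $\widehat\beta_v\le0$. By \eqref{eq:clt}, its size tends to $1/2$. Its power against $\beta_v^*\le-c\,\Gamma/\sqrt n$ is at least $\Phi(c\,\Gamma/\sqrt{C+1})-o(1)$. This contradicts Theorem \ref{thm:lower}.
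\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bits}]
Put
\[
a=\frac{\eta_\beta}{\sqrt{m\log d}},\qquad b=\frac A{as'\sqrt n},\qquad L=\frac1{32b^2},\qquad p=\frac L{d-1}.
\]
The assumptions and \eqref{eq:regime} imply that $k\to\infty$, $ma^2\to0$, $sa^2\to0$ and
\begin{equation}\label{eq:sizes}
mb^2\asymp\frac{\log^3d}{\gamma^2\eta_\beta^2}=o\Bigl(\frac1{\log d}\Bigr),\qquad\frac L{m\log d}\to\infty,\qquad L=o(n).
\end{equation}
Let $V_1,\dots,V_{d-1}$ be independent Bernoulli$(p)$ variables, let $D=\{i:V_i=1\}$, and set $g_j=b\one_D$ for all $j$. Under the null, $\theta_j=0$. Under the alternative, $\theta_j=a\one_{S_j}$, where the $S_j$ are independent uniform subsets of $D$ of size $s'$.

With probability tending to one, $\bigl||D|/L-1\bigr|\le L^{-1/4}$. For such \emph{typical} $D$, the laws belong to $\cP(\eta_\beta,0)$, with $\beta_v^*=0$ under the null and $\beta_v^*=-A/\sqrt n$ under the alternative. For other $D$ put $\theta_j=0$ in both cases. It suffices to show that the rejection probabilities under the two mixtures differ by $o(1)$. We may fix the random seed.

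\emph{Step 1: a simpler alternative.} Fix a typical $D$. Let $q$ be the density of the $m$ pairs $(Y,W'')$ of one machine, averaged over $S_j$, with respect to the standard normal law. Let $\tilde q$ be their density when instead $W''$ given $Y$ is $N(\bar tY,I)$, where $\bar t=\sqrt2\,a(s'/L)\one_D$. Put
\[
\bar x=2a^2s'^2/L,\qquad\text{so that }m\bar x=64A^2/k\to0 .
\]
We compute inner products in $L^2$ of the standard normal law by Lemma \ref{lem:gauss}. First,
\[
\langle q,\tilde q\rangle=(1-\bar x)^{-m},\qquad\langle\tilde q,\tilde q\rangle=(1-2\bar x|D|/L)^{-m/2},
\]
and both equal $1+m\bar x+o(1/k)$. Next, for independent uniform subsets $S,S'$ of $D$ of size $s'$,
\[
\langle q,q\rangle=\EE\bigl(1-2a^2|S\cap S'|\bigr)^{-m}\le\EE e^{\lambda|S\cap S'|},\qquad\lambda=2ma^2(1+o(1)).
\]
The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \citep[Theorem 4]{Hoef}. Hence
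\[
\langle q,q\rangle\le\exp\{(e^\lambda-1)s'^2/|D|\}=1+m\bar x+o(1/k).
\]
It follows that $\|q-\tilde q\|^2=o(1/k)$ and $\|\tilde q-1\|^2=O(1/k)$. The set $\{\tilde q<1/2\}$ has standard normal measure at most $4\|\tilde q-1\|^2$. Splitting the integral along this set gives
\[
\|\sqrt q-\sqrt{\tilde q}\|^2\le2\|q-\tilde q\|^2+2\|q-\tilde q\|\,\|\tilde q-1\|=o(1/k).
\]
Squared Hellinger distance is subadditive over products. So replacing $q$ by $\tilde q$ on all machines changes the alternative by $o(1)$ in total variation. From now on we use $\tilde q$, for every $D$.

\emph{Step 2: conditioning.} Let $\mathcal Y$ consist of all observations of $Z$, $Y$ and $W''$. With probability tending to one, the sum of all $Y^2$ is at most $2n$, and the sum of $Z^2$ on each machine is at most $2m$. Condition on such values of $Y$ and $Z$.

Under the alternative, the $i$th coordinates of the vectors $W''$ have a sufficient statistic $G_i\sim N(\zeta V_i,1)$, where $\zeta^2\le4na^2s'^2/L^2=128A^2/L$. Under the null, $G_i\sim N(0,1)$. The $\chi^2$-divergence between the two conditional laws of $\mathcal Y$ is
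\[
\{1+p^2(e^{\zeta^2}-1)\}^{d-1}-1=O(p)=o(1).
\]
It therefore suffices to compare the rejection probabilities given $\mathcal Y$, and we may assume $\max_i|G_i|\le2\sqrt{\log d}$.

Given $\mathcal Y$, the $V_i$ are independent under both hypotheses. They have mean $p$ under the null. Under the alternative they have means
\[
p_i=\frac{pe^{\zeta G_i-\zeta^2/2}}{1-p+pe^{\zeta G_i-\zeta^2/2}},\qquad|p_i-p|\le Cp\sqrt{\log d/L}=o(p).
\]

\emph{Step 3: the remaining data.} Given $\mathcal Y$ and $V$, machine $j$ has for coordinate $i$ of $W'$ a sufficient statistic $\xi_{ji}\sim N(\mu_jV_i,1)$, where $\mu_j^2\le4mb^2$. These statistics are independent. The rest of $W'$ is independent of them and of $V$, and we fix it.

Condition every $\xi_{ji}$ on $|\xi_{ji}-\mu_j/2|\le4\sqrt{\log d}$. This changes the joint law by $o(1)$ in total variation. The conditioning event has the same probability for both values of $V_i$. The likelihood ratio is thus still $\exp\{\mu_j(\xi_{ji}-\mu_j/2)\}$. By \eqref{eq:sizes}, it lies within $\delta:=C\sqrt{mb^2\log d}=o(1)$ of $1$.

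For $t\in[0,1]$, let $\EE_t$ refer to independent $V_i$ with means $p_i(t)=p+t(p_i-p)\le2p$. For the test $\varphi$,
\[
\frac{\partial}{\partial t}\EE_t\varphi=\EE_t\Bigl[\varphi\sum_iw_i\{V_i-p_i(t)\}\Bigr],\qquad w_i=\frac{p_i-p}{p_i(t)\{1-p_i(t)\}},
\]
and $|w_i|\le C\sqrt{\log d/L}$. Since $\varphi$ is a function of the board, Lemma \ref{lem:count} yields
\[
\Bigl(\frac{\partial}{\partial t}\EE_t\varphi\Bigr)^2\le\frac{Cp\log d}L\Bigl(1+\delta^2T+d\delta\sqrt{pk}\Bigr)
\le C\Bigl(\frac{\log d}d+\frac{T\log^5d}{d\gamma^2\eta_\beta^2}+\sqrt{\frac{n\log^3d}d}\Bigr).
\]
Here we used \eqref{eq:sizes} and $\delta^2pk\le Cn\log d/d$. The right hand side tends to zero, and integrating over $t$ finishes the proof.
\end{proof}

\appendix

\section{Auxiliary Lemmas for the Lower Bounds}

The first lemma is a standard Gaussian computation. For $t\in\RR^{d-1}$, let $f_t$ and $\tilde f_t$ be the densities, with respect to $N(0,I_d)$, of the centered Gaussian laws with covariance matrices
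\[
\begin{pmatrix}1&t^T\\ t&I\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&t^T\\ t&I+tt^T\end{pmatrix},
\]
respectively. Thus $(Y,W'')$ has density $f_{\sqrt2\theta}$ and $(Z,W')$ has density $\tilde f_{\sqrt2g}$.

\begin{lemma}\label{lem:gauss}
Let $\|t\|_2,\|t'\|_2\le1/2$ and $x=t^Tt'\ge0$. In $L^2(N(0,I_d))$,
\[
\langle f_t,f_{t'}\rangle=\langle f_t,\tilde f_{t'}\rangle=(1-x)^{-1},\qquad\langle\tilde f_t,\tilde f_{t'}\rangle=(1-2x)^{-1/2},
\]
and all three are at most $e^{2x}$.
\end{lemma}

\begin{proof}
For covariances $I+E$ and $I+E'$ with $\|E\|_{\rm op},\|E'\|_{\rm op}<1$, Gaussian integration gives the inner product $\det(I-EE')^{-1/2}$. In the first two cases $EE'$ is block triangular with diagonal blocks $x$ and $tt'^T$, so the determinant is $(1-x)^2$. In the third case, conditioning on the first coordinate gives $\EE e^{xZ^2}$ with $Z\sim N(0,1)$. The last claim holds because $x\le1/4$.
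\end{proof}

The second lemma says that a protocol that is too short to identify many hidden bits also learns little about any bounded linear combination of them. It is a statistical relative of lower bounds for Gap-Hamming and gap-majority problems \citep{CR,WZ,SY}. Step 2 of the proof is the argument of \citet{Jay} and \citet{BGMNW}. Step 3 uses the device of revealing random coordinates to reduce correlations, due to \citet{Mon} and \citet{RT}.

\begin{lemma}\label{lem:count}
Let $V_1,\dots,V_N$ be independent Bernoulli variables with means $p_i\le p$. Given $V$, let $\xi_{ji}$, for $j\le k$ and $i\le N$, be independent with laws $F_{j,V_i}$, where $|dF_{j,1}/dF_{j,0}-1|\le\delta\le1/2$. Machine $j$ holds $(\xi_{ji})_{i\le N}$. Let $\Pi$ be the final board of a deterministic protocol of cost $T$. If $|w_i|\le1$ for all $i$, then
\[
\Var\Bigl(\EE\Bigl[\sum_iw_iV_i\Bigm|\Pi\Bigr]\Bigr)\le Cp\bigl(1+\delta^2T+N\delta\sqrt{pk}\bigr)
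\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
Denote the left hand side by $\mathcal V$. By separating positive and negative weights, we may assume $w_i\in[0,1]$. Since $\mathcal V\le Np$, and $\mathcal V=0$ if $\delta=0$, we may also assume $0<\delta\sqrt{pk}\le1$. Put $r_0=\lceil N\delta\sqrt{pk}\rceil\le N$.

Let $\iota_1,\iota_2,\dots$ be independent uniform indices in $\{1,\dots,N\}$, independent of everything else. Let $\cF_r$ be generated by $\Pi$, the indices $\iota_1,\dots,\iota_r$, and the columns $(\xi_{ji})_{j\le k}$ for $i\in\mathcal R:=\{\iota_1,\dots,\iota_r\}$. We first fix $r<r_0$ and the indices, and we average over them at the end.

Write $\PP_\bv$ for the law given $V=\bv$, $\pi(\bv)$ for the prior probability of $\bv$, and $\ell_{ji}=(dF_{j,1}/dF_{j,0})(\xi_{ji})$. The set of inputs that produce a given board is a product of one set for each machine. Hence, under $\PP_\bv$, the data of different machines are independent given $\cF_r$. Let $I_\bv=\{i\notin\mathcal R:v_i=0\}$. For distinct $i,l\in I_\bv$ define
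\[
L_i^j=\EE_\bv[\ell_{ji}\mid\cF_r],\qquad L_{il}^j=\EE_\bv[\ell_{ji}\ell_{jl}\mid\cF_r],\qquad L_i=\prod_jL_i^j,\qquad L_{il}=\prod_jL_{il}^j .
\]
By conditional independence, $L_i$ and $L_{il}$ are the densities on $\cF_r$ of $\PP_{\bv+e_i}$ and $\PP_{\bv+e_i+e_l}$ with respect to $\PP_\bv$.

\emph{Step 1: reduction to single coordinates and pairs.} Let $\Lambda_\bv>0$ be the density on $\cF_r$ of $\PP_\bv$ with respect to $\PP_{\mathbf0}$, and let $\bv^i$ be $\bv$ with its $i$th bit flipped. For $i\notin\mathcal R$ put
\[
H_i=(V_i-p_i)\sqrt{\Lambda_{V^i}/\Lambda_V}.
\]
The product $\Lambda_\bv\Lambda_{\bv^i}$ does not depend on $v_i$. Therefore $H_i$ has conditional mean zero given $\cF_r$ and $(V_l)_{l\ne i}$. Also $\EE H_i^2=p_i(1-p_i)$. Summing over the two values of $v_i$ gives
\[
\EE(V_i-p_i-H_i)^2=2p_i\sum_{\bv:\,v_i=0}\pi(\bv)\,\EE_\bv\bigl(1-\sqrt{L_i}\bigr).
\]
For $i\ne l$, the only term that survives in $\EE(V_i-p_i-H_i)(V_l-p_l-H_l)$ is
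\begin{align*}
\EE H_iH_l&=\sum_\bv\pi(\bv)(v_i-p_i)(v_l-p_l)\,\EE_{\mathbf0}\sqrt{\Lambda_{\bv^i}\Lambda_{\bv^l}}\\
&=2p_ip_l\sum_{\bv:\,v_i=v_l=0}\pi(\bv)\,\EE_\bv\bigl(\sqrt{L_iL_l}-\sqrt{L_{il}}\bigr),
\end{align*}
where we summed over the four values of $(v_i,v_l)$. Subtracting $\sum_{i\notin\mathcal R}w_iH_i$ from $\sum_iw_i(V_i-p_i)$ leaves its conditional mean given $\Pi$ unchanged. The terms with $i\in\mathcal R$ have total variance at most $r_0p$. Consequently
\begin{equation}\label{eq:V}
\mathcal V\le2r_0p+4\sum_\bv\pi(\bv)\{A_1(\bv)+A_2(\bv)\},
\end{equation}
where, with all indices in $I_\bv$,
\[
A_1=\sum_iw_i^2p_i\,\EE_\bv\bigl(1-\sqrt{L_i}\bigr),\qquad
A_2=\sum_{i\ne l}w_iw_lp_ip_l\,\EE_\bv\bigl(\sqrt{L_iL_l}-\sqrt{L_{il}}\bigr).
\]

\emph{Step 2: single coordinates.} Fix $i\in I_\bv$. For a set $J$ of machines let $\phi_J=\prod_{j\in J}(L_i^j)^{1/2}$, which is a unit vector in $L^2(\PP_\bv)$. For disjoint $J,J'$ we have $\|\phi_J-\phi_{J'}\|=\|\phi_{J\cup J'}-1\|$. For an even number $q$ of disjoint sets $J_1,\dots,J_q$, it follows that
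\[
\sum_{a<a'}\|\phi_{J_a\cup J_{a'}}-1\|^2=\sum_{a<a'}\|\phi_{J_a}-\phi_{J_{a'}}\|^2\le q\sum_a\|\phi_{J_a}-1\|^2 .
\]
A uniform perfect matching contains each pair with probability $1/(q-1)$. So the sets can be merged in pairs while increasing $\sum_a\|\phi_{J_a}-1\|^2$ by a factor of at most $q/(q-1)$. Start from singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{t\ge1}(1-2^{-t})^{-1}<4$,
\[
\EE_\bv\bigl(1-\sqrt{L_i}\bigr)=\tfrac12\bigl\|\sqrt{L_i}-1\bigr\|^2\le2\sum_j\EE_\bv(L_i^j-1)^2\le4\delta^2\sum_j\mathsf I_\bv(\xi_{ji};\cF_r).
\]
The last step is Pinsker's inequality, with $\mathsf I_\bv$ denoting mutual information under $\PP_\bv$. The variables $\xi_{ji}$ with $i\notin\mathcal R$ are independent of each other and of the revealed columns. Their mutual informations with $\cF_r$ therefore sum to at most the entropy of $\Pi$, which is at most $T$. Thus
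\begin{equation}\label{eq:A1}
A_1\le4p\delta^2T .
\end{equation}

\emph{Step 3: pairs.} For $i,l\in I_\bv$ let $c_{il}^j=\Cov_\bv(\ell_{ji},\ell_{jl}\mid\cF_r)/(L_i^jL_l^j)$. For each $j$ this matrix is positive semidefinite, with diagonal entries at most $4\delta^2$. For $i\ne l$ we have $1+c_{il}^j=L_{il}^j/(L_i^jL_l^j)\ge1/3$. Now $1-\sqrt y\le-\frac12\log y$ for $y>0$, and $-\log(1+c)\le-c+3c^2$ for $1+c\ge1/3$. Hence
\[
\sqrt{L_iL_l}-\sqrt{L_{il}}\le\frac12\sqrt{L_iL_l}\sum_j\bigl\{-c_{il}^j+3(c_{il}^j)^2\bigr\}.
\]
With $y_i=w_ip_i\sqrt{L_i}\ge0$, semidefiniteness gives $-\sum_{i\ne l}y_iy_lc_{il}^j\le4\delta^2\sum_iy_i^2$. For the squared terms use $y_iy_l\le(y_i^2+y_l^2)/2$. As $\EE_\bv L_i=1$, we obtain
\begin{equation}\label{eq:A2}
A_2\le2p^2kN\delta^2+\frac{3p^2}2\sum_j\sum_{i\in I_\bv}\EE_{\bv+e_i}\sum_{l\in I_\bv\setminus\{i\}}(c_{il}^j)^2 .
\end{equation}

Fix $j$ and an index $i$ with $v_i=0$, and let primes refer to $\PP_{\bv+e_i}$. If $i\in I_\bv$, then under this law the conditional distribution of the data of machine $j$ given $\cF_r$ is that under $\PP_\bv$, reweighted by $\ell_{ji}/L_i^j$. Therefore, for $l\in I_\bv\setminus\{i\}$,
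\[
\Cov'(\ell_{ji}^{-1},\ell_{jl}\mid\cF_r)=\frac{L_l^j}{L_i^j}-\frac{L_{il}^j}{(L_i^j)^2}=-\frac{L_l^j}{L_i^j}\,c_{il}^j ,
\]
so $(c_{il}^j)^2\le9\Cov'(\ell_{ji}^{-1},\ell_{jl}\mid\cF_r)^2$.

We now include the random indices in all expectations. Let $M_r=\EE'[\ell_{ji}^{-1}\mid\cF_r]$, and let $M_{r,l}$ be the conditional mean given in addition column $l$. For every $l$,
\[
\Cov'(\ell_{ji}^{-1},\ell_{jl}\mid\cF_r)=\EE'[(M_{r,l}-M_r)(\ell_{jl}-1)\mid\cF_r].
\]
Since $M_{r+1}=M_{r,\iota_{r+1}}$ and $\iota_{r+1}$ is uniform,
\[
\sum_{l=1}^N\EE'\Cov'(\ell_{ji}^{-1},\ell_{jl}\mid\cF_r)^2\le N\delta^2\,\EE'(M_{r+1}-M_r)^2 .
\]
The martingale $M_r$ stays within $2\delta$ of $1$, so its expected squared increments sum to at most $4\delta^2$. The average of \eqref{eq:A2} over the indices and over $r=0,\dots,r_0-1$ is therefore at most
\[
2p^2kN\delta^2+\frac{54p^2kN^2\delta^4}{r_0}\le\frac{Cp^2kN^2\delta^2}{r_0}\le CpN\delta\sqrt{pk}.
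\]
Averaging \eqref{eq:V} in the same way and using \eqref{eq:A1} proves the lemma.
\end{proof}

\end{document}
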